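# How many users does a shuffling protocol need? The complexity of certifying two and three reports per user

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Before a mix-net protocol is deployed, someone must decide how many users are needed for its $(\epsilon,\delta)$ guarantee to hold. Zhilyaev's notes [1] settle this for bit flipping in three steps. Extra records never hurt privacy [1, Proposition 3.1]. The probability ratio of any collection is controlled by that of the zero collection [1, Propositions 4.1 and 7.1]. On the zero collection, the ratio has a closed form. The notes also measure cost by the number of reports, which makes protocols with very few reports per user the ones that matter.

We ask how far this calculation can be extended. The input is a randomizer, written out as a table of probabilities, and a number of users $n$, written in unary. There are $d$ possible records, and $0<\epsilon\le1$. The results are as follows.

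- **With two reports per user, a factor $d$ is achievable.** A randomized algorithm accepts every table that is $(\epsilon,\delta)$-private with $n$ users, and rejects every table that is not $(\epsilon,\delta+\tau)$-private with $dn$ users. Its time is polynomial in the input length and $1/\tau$. It examines only constant collections, and replaces the closed form by an approximate count of matchings (Proposition 3.2).

- **The factor $d$ is nearly optimal.** For every fixed $\eta>0$, it is NP-hard to tell whether a two-report table is private with $n$ users, or reveals a user's record almost with certainty when there are
$$d^{1-\eta}\,n$$
users. In the private case $\epsilon\to0$ and $\delta=\exp(-n^{\Omega(1)})$. Unless P = NP, no efficiently computable list of collections can play the role of the zero collection within this factor (Proposition 4.3 and Corollary 4.4).

- **With three reports, even a single bit is hard.** Assume Learning With Errors (LWE) with polynomial moduli, and fix any constant $C$. We construct two computationally indistinguishable distributions of three-report tables for one bit. A table from the first is, with overwhelming probability, private with $n$ users. A table from the second has a trapdoor that breaks privacy on the zero collection with $n^C$ users (Proposition 5.3).

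- **The same boundary appears for clear reports.** Suppose each user sends the true record in clear, together with a data-independent bundle of fake reports. For bundles of at most two fakes, $\delta$ can be estimated to within $\tau$ in polynomial time, with no loss in the number of users. For bundles of three, the LWE barrier applies (Corollary 5.4).

Both hard constructions send $1+o(1)$ reports per user on average, so they are cheap in the cost model of [1].

Earlier general accounting methods for the shuffle model [2] treat one report per user. They include the privacy blanket [3], a reduction to constant collections for locally private randomizers [4], and numerical accountants [5, 6]. Protocols with more reports, such as [7, 8], have been analyzed one at a time. The closest complexity results that we know of concern other input formats. Gaboardi, Nissim and Purser [9] prove hardness of verifying and approximating privacy for loop-free programs. Murtagh and Vadhan [10] show that optimal composition is #P-hard to compute but easy to approximate. In our setting the local privacy of a user can be read directly from the table, so the difficulty comes from shuffling.

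The hard tables are built for the purpose, and say nothing against the particular protocols of [1]. We do not study the best approximation factor for one report. Our algorithm has additive error $\tau$, so it does not certify a negligible $\delta$ in polynomial time.

## 2 Differential privacy for protocols given by a table

A record is an element of a set of size $d$. A **bundle** is a multiset of reports from a finite alphabet $\mathcal Y$, and may be empty. A **table** $\mathcal R$ lists, for each record, the bundles that a user may send and their rational probabilities. It is a **$j$-report table** if no bundle has more than $j$ reports.

Users draw their bundles independently. The measurer knows the number of users and sees the union of the bundles, called the **transcript**. We identify multisets with count vectors, and write $e_y$ for a single copy of the report $y$.

For nonnegative measures $P,P'$ put
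$$H(P,P')=\sum_s\big(P(s)-e^\epsilon P'(s)\big)_+ .$$
For distributions, write $P\approx_{\epsilon,\delta}P'$ if $H(P,P')\le\delta$ and $H(P',P)\le\delta$. This is the usual inequality $P(S)\le e^\epsilon P'(S)+\delta$, for all sets $S$ and in both orders.

**Definition.** A **background** is the collection of records of all users but one. The remaining user is the **target**. A background is **$(\epsilon,\delta)$-safe** if any two records of the target give transcripts related by $\approx_{\epsilon,\delta}$. A table is **$(\epsilon,\delta)$-private with $N$ users** if every background of $N-1$ records is safe.

**Definition.** A table is **$\beta$-exposed with $N$ users** if, for some background of $N-1$ records and some two records of the target, a possibly randomized test identifies the target's record with error at most $\beta$ in each case.

An exposed table is not $(\epsilon,\delta)$-private for any $\delta<1-(1+e^\epsilon)\beta$.

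We use the following standard facts.

1. The relation $\approx_{\epsilon,\delta}$ survives post-processing. If it holds between every two members of a family, it holds between any two mixtures of the family.
2. Two consecutive steps of $\approx_{\epsilon,\delta}$ give $\approx_{2\epsilon,(1+e^\epsilon)\delta}$.
3. Suppose a variable has the same law in two experiments. If $\approx_{\epsilon,\delta}$ holds conditionally on it, except with probability $\delta'$, then $\approx_{\epsilon,\delta+\delta'}$ holds unconditionally.
4. A sum of independent indicators with mean at least $2u$ is below $u$ with probability at most $e^{-u/4}$.

**Lemma 2.1.** *A safe background stays safe when records are added. A table that is $\beta$-exposed with $N$ users is $\beta$-exposed with fewer users. If every constant background of $n-1$ records is safe, the table is private with $dn$ users.*

*Proof.* The bundles of additional users can be simulated by post-processing. This gives the first two claims, as in [1, Proposition 3.1]. Any $dn-1$ records contain $n-1$ equal ones, which gives the third. □

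## 3 Two reports: accounting on constant collections

Write a distribution of bundles as a polynomial in variables $t_y$, $y\in\mathcal Y$. The union of independent bundles then corresponds to the product of polynomials.

If $G$ is the law of a pair of reports, a coefficient of $G^m$ is a weighted count of perfect matchings. We avoid perfect matchings by admitting unpaired reports at a very small rate. This barely changes the distribution, and brings every coefficient within reach of the following result.

**Theorem (Jerrum and Sinclair [11, Section 4]).** *For a graph with nonnegative integer edge weights $c_{ij}$ given in unary, the sum*
$$Z=\sum_{\text{matchings }M}\ \prod_{ij\in M}c_{ij}$$
*over matchings of all sizes has a fully polynomial randomized approximation scheme.*

**Proposition 3.1.** *Let $G$ be an explicit distribution on bundles of exactly two reports. Let $P,P'$ be explicit distributions on bundles of one common size. Then $H(PG^m,P'G^m)$ can be estimated with error less than $\tau\in(0,1)$ and failure probability at most $\zeta$, in time polynomial in the input length, $m$, $1/\tau$ and $\log(1/\zeta)$.*

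*Proof.* Put $L=|\mathcal Y|$ and $\xi=\tau/20$. Choose a polynomially bounded integer $Q$ with $2mL^2/Q^2\le\xi$. Round every coefficient of $G$ down to a multiple of $Q^{-2}$, and call the result $G_0$. Then
$$\|G^m-G_0^m\|_1\le mL^2/Q^2 .$$

Let $S=\sum_y t_y$. Let $B$ be $m!$ times the part of degree $2m$ of $\exp(G_0+S/Q)$, that is,
$$B=\sum_{j=0}^m\frac{m!}{(m-j)!\,(2j)!}\,G_0^{\,m-j}(S/Q)^{2j}.$$
The term $j=0$ is $G_0^m$. The other terms are nonnegative, with total mass at most
$$\sum_{j\ge1}\frac{(mL^2/Q^2)^j}{(2j)!}\le \frac{mL^2}{Q^2}.$$
Hence
$$\|B-G^m\|_1\le\xi. \tag{3.1}$$

Next we compute the coefficients of $B$. Given a multiset $g$ of $2m$ reports, list them as $y_1,\dots,y_{2m}$. Form the complete graph on these positions, with weights
$$c_{ij}=Q^2\,\frac{\partial^2G_0}{\partial t_{y_i}\partial t_{y_j}}.$$
These weights are integers between $0$ and $2Q^2$.

Differentiate $\exp(G_0+S/Q)$ once for each position and set $t=0$. The result is a sum over partitions of the positions into singletons and pairs. A singleton contributes $1/Q$, and a pair contributes $c_{ij}/Q^2$. Therefore
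$$B(g)=\frac{m!}{\prod_y g_y!}\,Q^{-2m}\,Z(g), \tag{3.2}$$
where $Z(g)$ is the matching sum of this graph. By the theorem, every $B(g)$ can be approximated within a factor $1\pm\xi$ in polynomial time. The same holds for $(PB)(s)$ and $(P'B)(s)$, which are short nonnegative combinations of such coefficients.

Define
$$\phi(s)=\Big(1-e^\epsilon\frac{(P'B)(s)}{(PB)(s)}\Big)_+\in[0,1],$$
with $\phi(s)=0$ when the denominator vanishes. Then $\sum_s(PB)(s)\phi(s)=H(PB,P'B)$.

By (3.1), the mean of $\phi$ under $PG^m$ is within $\xi$ of this quantity. Again by (3.1), this quantity is within $(1+e^\epsilon)\xi\le4\xi$ of $H(PG^m,P'G^m)$. Using the approximate coefficients changes $\phi$ by at most $\frac{1+\xi}{1-\xi}-1\le3\xi$. These errors total at most $8\xi<\tau/2$.

We can sample from $PG^m$ directly. By Hoeffding's inequality, the average of $\phi$ over $O(\tau^{-2}\log(2/\zeta))$ samples is within $\tau/2$ of its mean, except with probability $\zeta/2$. Taking medians of repeated runs makes all the matching estimates correct, except with probability $\zeta/2$. □

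**Proposition 3.2.** *There is a randomized algorithm, running in time polynomial in the length of a two-report table, $n$ and $1/\tau$, which with probability at least $2/3$*

- *accepts if the table is $(\epsilon,\delta)$-private with $n$ users;*
- *rejects if the table is not $(\epsilon,\delta+\tau)$-private with $dn$ users.*

*Proof.* Pad every bundle to size two with a new symbol. The number of these symbols is determined by the rest of the transcript, so privacy is unchanged. Let $G_x$ be the padded law for record $x$.

For each of the $d^3$ triples $x,x',z$, estimate
$$H(G_xG_z^{n-1},\,G_{x'}G_z^{n-1})$$
with error less than $\tau/2$ and failure probability $1/(3d^3)$. Accept if every estimate is at most $\delta+\tau/2$.

Suppose all the estimates are accurate. A table that is private with $n$ users is then accepted. If a table is accepted, all its constant backgrounds of $n-1$ records are $(\epsilon,\delta+\tau)$-safe, and Lemma 2.1 applies. □

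## 4 Two reports: the worst collection is hard to find

We turn a graph into a protocol whose large unsafe backgrounds come from large independent sets. The basic device is a path of paired reports. When all its pairs are sent often, the path acts as a supply of fake records. When one pair is never sent, the measurer can remove the path's contribution exactly.

### 4.1 The protocol

Let $\Gamma$ be a graph on $d-1\ge1$ vertices. The records are its vertices and one more value $*$, which is adjacent to nothing. The **bit** of $*$ is $1$, and the bit of every other record is $0$. Given $\epsilon\le1$ and $\delta,\beta\in(0,1/2)$, put
$$k=\Big\lceil\log_2\frac{2d^3}{\beta}\Big\rceil,\qquad J=kd+1,\qquad h=\Big\lceil\frac{d^2J}{\beta}\Big\rceil,\qquad \kappa=\frac1{8h},$$
$$\mu=\Big\lceil\frac{3072\,k^2}{\epsilon^2}\ln\frac{40J}{\delta}\Big\rceil,\qquad m=16h\mu .$$

A **path** is a sequence of reports $y_0,y_1,\dots,y_{2k}$ with $y_0=1$ and $y_{2k}=0$. Its inner reports belong to no other path. Its **links** are the bundles $\{y_{j-1},y_j\}$. There are $k$ odd links and $k$ even links, according to the parity of $j$, and
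$$\sum(\text{odd links})-\sum(\text{even links})=e_1-e_0. \tag{4.1}$$

Create a **channel** for each record and for each edge of $\Gamma$. There are at most $d^2$ channels. Each consists of $d$ paths and has two **sides**. The odd side is the list of all its odd links together with the empty bundle. The even side is defined likewise. Each side therefore has $J$ entries.

A record owns both sides of its own channel. In the channel of an edge, one endpoint owns the odd side and the other owns the even side.

To **draw** from a side is to send a uniformly random entry of it. A user with record $x$ takes exactly one action, with probabilities assigned as follows.

1. Drawing from any given side has probability $\kappa$. Sending $\{0\}$ also has probability $\kappa$.
2. Each side of the channel of $x$ gets additional probability $J\kappa$. Each side that $x$ owns in an edge channel gets additional probability $dJ\kappa$.
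3. With the remaining probability, the user sends the bit of $x$.

The first two lines have total probability at most
$$\big(2d^2+1+2J+(d-1)dJ\big)\kappa\le2d^2J\kappa\le\beta/4. \tag{4.2}$$
This defines a two-report table of size polynomial in $d$ and $1/\beta$. A user sends at most $1+\beta/4$ reports on average.

### 4.2 Safe backgrounds

Call a value **heavy** in a background if it occurs at least $m/d$ times.

**Lemma 4.1.** *A background of at least $m$ records is $(\epsilon,\delta)$-safe if some value occurs at least $m$ times, or if two adjacent values are heavy.*

*Proof.* Put $\delta'=\delta/20$. We fix the action of the target and compare it with sending $\{0\}$. We show that every action gives a transcript related to that one by $\approx_{\epsilon/2,\delta/4}$. Facts 1 and 2 then prove the lemma, since $(1+e^{1/2})/4<1$.

*The target draws from a side.* By line 1, each background user can be viewed as becoming a coin user with probability $2\kappa$. A coin user tosses a fair coin to choose between drawing from this side and sending $\{0\}$.

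The expected number of coin users is at least $2\kappa m=4\mu$. So there are at least $2\mu$ of them, except with probability $\delta'$. Condition on the set of coin users, and let $Z$ be the histogram of their two choices. The two transcripts are the same post-processing of $Z+(1,0)$ and of $Z+(0,1)$. Lemma 6.1 of the appendix, with two cells and $r=2$, gives $\approx_{\epsilon/4,\delta'}$. Removing the conditioning gives $\approx_{\epsilon/4,2\delta'}$.

*The target sends $\{1\}$.* Under either hypothesis of the lemma, there is a channel in which each side receives at least $mJ\kappa=2\mu J$ background draws in expectation. Except with probability $2\delta'$, both sides receive at least $\mu J$ draws.

Condition on the actions of all background users. The histograms $Z^{\rm odd}$ and $Z^{\rm even}$ of the draws from these two sides are independent uniform multinomials. They are also independent of all other reports.

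Choose one path of the channel. Let $w^{\rm odd}$ be $+1$ on its odd links and $-k$ on the empty bundle. Let $w^{\rm even}$ be $-1$ on its even links and $+k$ on the empty bundle. Each vector has sum zero and $\ell_1$ norm $2k$.

By (4.1), replacing the target's $\{0\}$ by $\{1\}$ has the same effect on the transcript as adding these vectors to $Z^{\rm odd}$ and $Z^{\rm even}$. By the choice of $\mu$, Lemma 6.1 applies to each addition with parameters $(\epsilon/4,\delta')$. Facts 2 and 3 give privacy parameter $\epsilon/2$ and additive term
$$(1+e^{1/4})\delta'+2\delta'\le\delta/4. \qquad\square$$

### 4.3 The attack on an independent set

**Lemma 4.2.** *If $\Gamma$ has a nonempty independent set $I$, the table is $\beta$-exposed with $|I|h+1$ users.*

*Proof.* The background consists of $h$ copies of each vertex of $I$. The target holds either $*$ or a fixed vertex of $I$. There are at most $dh$ users, and no value is held by more than $2h$ of them.

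Choose a **light** side in every channel. In the channel of a record, take the odd side. In the channel of an edge, take a side whose owner is outside $I$. Such a side exists because $I$ is independent, and no user holds its owner.

A given link of a light side is sent, in expectation, at most
$$dh\cdot\frac\kappa J+2h\cdot\frac{J\kappa}{J}\le\frac18+\frac14<\frac12$$
times.

For all $k$ light links of a path to be sent, $k$ distinct users must send them. Summing over ordered tuples of distinct users bounds this probability by the product of the $k$ expectations, which is at most $2^{-k}$. There are at most $d^3$ paths. So, except with probability $\beta/2$, every path has a light link that nobody sent. Assume this event.

Let $Z_1,\dots,Z_{2k}$ be the numbers of times the links of a path were sent. The count of its inner report $y_j$ is $Z_j+Z_{j+1}$. The transcript therefore determines $(Z_j)$ up to adding a multiple of $(1,-1,\dots,1,-1)$. Exactly one of these candidates has minimum zero on the light links, and it is the true one.

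The measurer thus recovers $Z_1$ for every path, and subtracts these numbers from the count of the report $1$. What remains is the number of users who sent the bundle $\{1\}$. It is zero if the target holds a vertex. If the target holds $*$, it is one with probability at least $1-\beta/4$, by (4.2). Both errors are at most $\beta$. □

### 4.4 Hardness

We use the theorem of Håstad [12], as derandomized by Zuckerman [13]. For every fixed $\eta'\in(0,1/2)$, it is NP-hard to decide whether the independence number of a $D$-vertex graph is at most $D^{\eta'}$ or at least $D^{1-\eta'}$.

**Proposition 4.3.** *Fix $\eta\in(0,1)$. Put $t=\lceil d^{\eta/10}\rceil$, $\epsilon=\beta=1/t$ and $\delta=2^{-t}$. Given a two-report table on $d$ records and a number $n$ bounded by a polynomial in $d$, it is NP-hard to distinguish the following cases:*

1. *The table is $(\epsilon,\delta)$-private with $n$ users.*
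2. *The table is $\beta$-exposed with $\lfloor d^{1-\eta}n\rfloor$ users.*

*Proof.* Take $\eta'=\eta/10$ and a graph $\Gamma$ on $D=d-1$ vertices. We may assume that $d$ is large. Build the table of Section 4.1, and put
$$a=\lfloor D^{\eta'}\rfloor,\qquad n=(a+2)m+1 .$$
Here $k=O(\log d)$, $h$ is polynomial in $d$, and $\mu=d^{3\eta/10+o(1)}$. Hence $n=h\,d^{4\eta/10+o(1)}$.

Consider an unsafe background of $n-1$ records. By Lemma 4.1, its heavy values are pairwise nonadjacent, and each occurs fewer than $m$ times. The other values account for fewer than $m$ records in total. There are therefore more than $a+1$ heavy values. After discarding $*$, we conclude:
$$\text{the heavy vertices of an unsafe background form an independent set of size greater than }a. \tag{4.3}$$
So if the independence number is at most $D^{\eta'}$, case 1 holds.

If the independence number is at least $D^{1-\eta'}$, Lemma 4.2 gives exposure with at least $hD^{1-\eta/10}$ users. For large $d$, this exceeds
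$$d^{1-\eta}n=h\,d^{1-6\eta/10+o(1)}.$$
Case 2 follows from Lemma 2.1. □

Since $\epsilon$, $\delta$ and $\beta$ tend to zero, the hardness also holds for any fixed privacy settings with $\epsilon>0$ and $0<\delta<1$.

One might still hope for a better list of candidate worst cases than the constant collections. This hope fails too, even if evaluating the candidates were free.

**Corollary 4.4.** *Use the parameters of Proposition 4.3. Unless P = NP, no polynomial-time algorithm can, for every instance in case 2, output a list of backgrounds of $n-1$ records of which at least one is not $(\epsilon,\delta)$-safe.*

*Proof.* Run the algorithm on the instance built above, stopping it at its time bound. Check whether the heavy vertices of some listed background form an independent set of size greater than $a$. By (4.3), this happens when the independence number is at least $D^{1-\eta'}$. It cannot happen when the independence number is at most $D^{\eta'}$. □

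## 5 Single bit protocol with three reports

For $d=2$, Proposition 3.2 loses only a factor of two in the number of users. We now show that a third report rules out every polynomial factor, assuming LWE.

The protocol makes the transcript behave like a ciphertext of Regev's encryption scheme [14]. Replacing the public key by a uniform matrix, which makes ciphertexts statistically uninformative, is the argument of [14]; see also the messy keys of [15]. Proving privacy by shifting the counts of small noise bundles follows [7]. Our task is to carry this out when each user makes one choice from a short table and sends at most three reports.

The letters $k$, $m$ and $J$ are redefined in this section.

### 5.1 The protocol

Let $k\ge2$, let $\ell\ge2$ be even, and put
$$q=2^\ell,\qquad \Delta=2^{\ell/2},\qquad m=2k\ell .$$
The protocol is built from a matrix $A\in\mathbb Z_q^{k\times m}$. Write $A_{ij}^{(b)}$ for bit $b$ of the entry $A_{ij}$.

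The **base reports** are the pairs $(i,b)$ with $1\le i\le k$ and $0\le b<\ell$. The report $1$ is the base report $(k,\ell/2)$. The report $0$ is a separate symbol. Consider the integer vectors
$$a_j=\sum_{i,b}A_{ij}^{(b)}e_{(i,b)},\qquad c_{i,b}=e_{(i,b+1)}-2e_{(i,b)}, \tag{5.1}$$
where $e_{(i,\ell)}=0$. The first kind spells out a column of $A$ in binary. The second kind performs a carry.

We break these vectors into small bundles, collected in a list $\mathcal F$. First, give each base report $y$ a twin $\bar y$, and add $\{y,\bar y\}$ to the list.

Next, write each nonzero vector in (5.1) as $\pm e_{y_1}\pm\dots\pm e_{y_L}$. Here $L\le k\ell$ for $a_j$, and $L\le3$ for $c_{i,b}$. Put $v_u=y_u$ for a plus sign and $v_u=\bar y_u$ for a minus sign. Introduce new reports $p_u,\bar p_u$ for this vector, and add the bundles
$$\{p_{u-1},v_u,\bar p_u\}\quad\text{and}\quad\{p_u,\bar p_u\}\qquad(1\le u\le L),\qquad\text{and}\qquad\{p_L\}, \tag{5.2}$$
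with $p_0$ omitted. The original vector equals
$$\sum_u\{p_{u-1},v_u,\bar p_u\}+\{p_L\}-\sum_u\{p_u,\bar p_u\}-\sum_{u\text{ with a minus sign}}\{y_u,\bar y_u\}. \tag{5.3}$$
This is an integer combination of bundles with $\ell_1$ norm at most $3L+1$.

Finally, add $\{0\}$ and the empty bundle. The length $J$ of the list is at most
$$r=60(k\ell)^2 .$$

In the table $\mathcal R_A$, a user with bit $x$ sends $\{x\}$ with probability $1-\beta$. Otherwise the user sends a uniformly random entry of $\mathcal F$. This is a three-report table, with at most $1+2\beta$ reports per user on average. Put
$$K=\Big\lceil\frac{48r^3}{\epsilon^2}\ln\frac{4r}{\delta}\Big\rceil,\qquad n=\lceil2K/\beta\rceil+1. \tag{5.4}$$

### 5.2 A uniform matrix gives privacy

**Lemma 5.1.** *If $A$ is uniform, then with probability at least $1-2^{1-k\ell}$ the table $\mathcal R_A$ is $(\epsilon,\delta)$-private with $n$ users.*

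*Proof.* We first find $w\in\{0,1\}^m$ with
$$Aw=(0,\dots,0,\Delta)^{\mathsf T}\pmod q. \tag{5.5}$$
Any two distinct nonzero binary vectors have a $2\times2$ minor equal to $\pm1$. So the vectors $Aw$, for nonzero binary $w$, are uniform and pairwise independent. By Chebyshev's inequality, (5.5) has no solution with probability at most
$$\frac{q^k}{2^m-1}\le2^{1-k\ell}.$$
Fix a matrix that has a solution $w$.

Let $f=\sum_jw_ja_j-e_1$, where $e_1=e_{(k,\ell/2)}$. Its entries satisfy $|f_{i,b}|\le m$. By (5.5), $\sum_b2^bf_{i,b}\equiv0\pmod q$ for every $i$. The numbers
$$\gamma_{i,b}=2^{-b-1}\sum_{b'\le b}2^{b'}f_{i,b'}$$
are therefore integers of absolute value at most $m$. They satisfy $2\gamma_{i,b}-\gamma_{i,b-1}=f_{i,b}$, with $\gamma_{i,-1}=0$. It follows that
$$e_1=\sum_jw_ja_j+\sum_{i,b}\gamma_{i,b}c_{i,b}.$$

Substitute (5.3), subtract the bundle $\{0\}$, and use the empty bundle to make the coefficients sum to zero. This gives $W\in\mathbb Z^J$ with
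$$\sum_{F\in\mathcal F}W_F\,F=e_1-e_0,\qquad \sum_{F\in\mathcal F}W_F=0, \tag{5.6}$$
$$\|W\|_1\le2\big(m(3k\ell+1)+10mk\ell+1\big)\le r .$$

Now take any background of $n-1$ bits. At least $K$ of its users draw from $\mathcal F$, except with probability $e^{-K/4}\le\delta/2$. Condition on the set of these users, and let $Z$ be the histogram of their draws.

By (5.6), replacing the target's $\{0\}$ by $\{1\}$ has the same effect as replacing $Z$ by $Z+W$. Since $J\le r$, Lemma 6.1 gives $Z\approx_{\epsilon,\delta/2}Z+W$. So the transcripts for $\{0\}$ and $\{1\}$ are related by $\approx_{\epsilon,\delta}$.

The target's remaining action, drawing from $\mathcal F$, has the same probability and the same law for both bits. Mixing it in preserves the relation. □

### 5.3 An LWE matrix gives a trapdoor

**Lemma 5.2.** *Suppose $\sigma\in\mathbb Z_q^k$ has last coordinate $1$, and every entry of $\sigma^{\mathsf T}A$ is congruent to an integer in $[-k,k]$. Let $2Nk<\Delta$. From the transcript of any $N$ users, a measurer who knows $\sigma$ can efficiently compute how many users sent $\{1\}$ as their own bit. In particular, $\mathcal R_A$ is $\beta$-exposed with $N$ users, on the zero background.*

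*Proof.* Give every report a value in $\mathbb Z_q$ by
$$\phi(i,b)=2^b\sigma_i,\qquad \phi(0)=0,\qquad \phi(p_u)=\sum_{u'\le u}\phi(v_{u'}),$$
and give each twin the negative of its partner's value. Extend $\phi$ additively.

Then $\phi(c_{i,b})=0$, including for $b=\ell-1$, since $2^\ell=0$ in $\mathbb Z_q$. Also $\phi(a_j)=(\sigma^{\mathsf T}A)_j$ and $\phi(1)=\Delta$.

Every bundle of $\mathcal F$ has value zero, except possibly the final bundles $\{p_L\}$ in (5.2). Each of these has the value of the vector it came from. So every bundle of $\mathcal F$ has a value in $[-k,k]$.

Let $X$ be the number of users who sent $\{1\}$ as their own bit. The value of the transcript is
$$\Delta X+E\pmod{\Delta^2},\qquad |E|\le Nk<\Delta/2 .$$
Since $0\le X\le N<\Delta$, rounding recovers $X$.

On the zero background, $X=0$ if the target holds $0$. If the target holds $1$, then $X=1$ with probability $1-\beta$. □

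### 5.4 Hardness

An **LWE matrix** has uniform first $k-1$ rows $\bar A$ and last row $s^{\mathsf T}\bar A+\nu^{\mathsf T}$. Here $s$ is uniform in $\mathbb Z_q^{k-1}$. The entries of $\nu$ are independent discrete Gaussians of parameter $3\sqrt k$, conditioned to lie in $[-k,k]$. The conditioning removes only negligible probability.

**Assumption (decisional LWE with polynomial moduli [14]).** For every polynomially bounded power of two $q\ge k^2$, with $m=2k\log_2q$, no probabilistic polynomial-time algorithm distinguishes an LWE matrix from a uniform matrix with non-negligible advantage.

**Proposition 5.3.** *Assume LWE as above, and fix $C\ge1$. For large $k$, put $\epsilon=\beta=1/k$ and $\delta=2^{-k}$. There are a number $n=k^{10+o(1)}$ and two efficiently samplable, computationally indistinguishable distributions of three-report tables for one bit, with the following properties.*

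1. *A table from the first is $(\epsilon,\delta)$-private with $n$ users, except with negligible probability.*
2. *A table from the second is $\beta$-exposed with $\lfloor n^C\rfloor$ users on the zero background. The test is efficient given a secret sampled with the table.*

*Consequently, no probabilistic polynomial-time algorithm distinguishes all tables with the privacy in item 1 from all tables with the exposure in item 2.*

*Proof.* Take $\ell=2\lceil(11C+2)\log_2k\rceil$. Then $q$ is polynomial in $k$, and (5.4) gives $n=k^{10+o(1)}$. For large $k$,
$$\Delta\ge k^{11C+2}>2kn^C .$$

The two distributions are those of $\mathcal R_A$ for a uniform matrix and for an LWE matrix. The table is computed from $A$ in polynomial time, so they are indistinguishable. Lemma 5.1 gives item 1. Lemma 5.2, with $\sigma=(-s,1)$, gives item 2. □

A designer can therefore publish the complete randomizer and keep a trapdoor that no efficient inspection of the table will detect.

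### 5.5 Clear reports with bundles of fake records

In the clear reports protocol of [1, Section 5.1], true records are sent unchanged and privacy comes from independent uniform fakes. A natural extension lets each user send the true record together with one bundle of fakes. The bundle is drawn from an explicit distribution $G$ that does not depend on the data.

**Corollary 5.4.** *For such protocols the following hold.*

1. *If the bundles have at most two fakes, the least $\delta$ for which the protocol is $(\epsilon,\delta)$-private with $n$ users can be estimated to within $\tau$. The algorithm is randomized, and its time is polynomial in the input length, $n$ and $1/\tau$.*
2. *If the bundles may have three fakes, then under the LWE assumption the conclusions of Proposition 5.3 hold for one-bit records. The secret then reveals the exact number of ones in every collection of at most $n^C$ bits.*

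*Proof.* The background records only translate the transcript. After padding the bundles of $G$ to size two, the least $\delta$ is
$$\max_{x,x'}H(t_xG^n,\,t_{x'}G^n).$$
Proposition 3.1 estimates each term, which proves item 1.

For item 2, let $G$ be a uniform entry of $\mathcal F$ with probability $\beta$, and empty otherwise. The shift argument of Lemma 5.1 applies unchanged, because the target's own fake bundle is independent post-processing. In Lemma 5.2 every user now sends the true bit, so $X$ is the number of ones. □

## 6 Appendix: shifting a multinomial histogram

Both constructions use the following estimate. It is a version, for several cells at once, of the probability ratio calculation in [1, Section 5.1].

**Lemma 6.1.** *Let $Z$ be the histogram of $K$ independent uniform draws from $J$ cells. Let $w\in\mathbb Z^J$ satisfy $\sum_jw_j=0$ and $\|w\|_1\le r$, where $r\ge1$. If $0<\epsilon\le1$, $0<\delta<1$ and*
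$$\frac KJ\ge\frac{48r^2}{\epsilon^2}\ln\frac{2J}{\delta},$$
*then $Z\approx_{\epsilon,\delta}Z+w$.*

*Proof.* Put $\lambda=K/J$ and $\theta=\epsilon/(4r)\le1/4$. Call a histogram $z$ typical if $|z_j-\lambda|\le\theta\lambda$ for every $j$. By the Chernoff bound, $Z$ is atypical with probability at most $2Je^{-\theta^2\lambda/3}\le\delta$.

The hypothesis also gives $r\le\theta\lambda$. So for typical $z$, the vector $z+w$ is a valid histogram, and
$$\frac{\mathsf P[Z=z]}{\mathsf P[Z=z+w]}=\prod_j\frac{(z_j+w_j)!}{z_j!}.$$
After cancellation, the numerator and the denominator each have $\|w\|_1/2$ factors. All the factors lie between $(1-2\theta)\lambda$ and $(1+2\theta)\lambda$. The ratio is therefore at most
$$\Big(\frac{1+2\theta}{1-2\theta}\Big)^{r/2}\le e^{5\theta r/2}\le e^\epsilon .$$

Hence $\mathsf P[Z\in S]\le e^\epsilon\,\mathsf P[Z\in S+w]+\delta$ for every $S\subseteq\mathbb Z^J$. Applying this to $S-w$ gives one direction of the claim. The same inequality with $-w$ in place of $w$ gives the other. □
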